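# Error Bounds for Perceptrons with Bounded Weights and Their Converse

Claude

*Autonomous unpublished manuscript*

We study perceptrons with $n$ hidden units and inner weights in a fixed box. The targets are functions on a bounded domain in $\mathbb R^d$, $d\ge2$, that have an integral representation with density $h$. If the activation function has $m+s$ derivatives in the $L^2$ sense, $s>\frac12$, and $h\in L^1$, we obtain the rate $n^{-1/2-s/d}$ in $W^{m,\infty}$ with bounded outer coefficients. A converse holds for every activation function with locally Hölder continuous $m$th derivative: the rate $(n\log n)^{-1/2-s/d}$ in $W^{m,1}$, for all bounded $h$ and with polynomially bounded coefficients, forces this smoothness inside the bias interval. For unrestricted coefficients, $L^2$ densities and the $L^2$ norm, we prove a converse with the exponent $(s+d/2)/(d-1)$. A sigmoidal example shows that both converses are sharp for $m=0$ and $s>\frac12$.

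*Key Words:* neural networks; lower bounds; inverse theorems; discrepancy; metric entropy.

## 1. INTRODUCTION

We ask how the activation function $\sigma$ determines the accuracy of the perceptrons

$$f_n(x)=\sum_{j=1}^n c_j\,\sigma(a_j^Tx+b_j),\qquad (a_j,b_j)\in P:=A\times B. \tag{1}$$

As in Burger and Neubauer [1, Section 3], $A=\prod_{i=1}^d[-\bar a_i,\bar a_i]$ and $B=[-\bar b,\bar b]$ with $\bar a_i,\bar b>0$. Throughout, $\sigma$ is continuous and $x$ ranges over a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$. We write $X_n$ for the set of all functions (1), and $X_n(M)$ for those with $\sum|c_j|\le M$. The target is

$$f(x)=K_\sigma h(x):=\int_P h(a,b)\,\sigma(a^Tx+b)\,da\,db. \tag{2}$$

Two rates are proved in [1]. If the hidden unit is a $\rho$-Hölder function of $(a,b)$ with values in $H^m(\Omega)$ and $h\in L^\infty(P)$, the error in $H^m(\Omega)$ is $\mathcal O(n^{-1/2-\rho/(d+1)})$. If it has $k$ derivatives with respect to $(a,b)$ in a suitable mixed norm, the error in $W^{m,r}(\Omega)$ is $\mathcal O(n^{-k/(d+1)})$. It is left open there whether well-chosen knots restore the factor $n^{-1/2}$ in the second rate. No lower bounds are given.

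By a theorem of Makovoz [10], $h\in L^1(P)$ suffices for the first rate. Siegel and Xu [17] extended that rate to all orders of smoothness and to spaces of type 2, which excludes $r=\infty$. Their exponent also contains the dimension of the parameter set. For the homogeneous functions $\sigma(u)=u_+^k$, $k\in\mathbb N_0$, this dimension drops to $d$. They obtain $n^{-1/2-(2k+1)/(2d)}$ in $L^2$ and show that this exponent is optimal. Building on Matoušek [11], Siegel [16] proved the corresponding bounds for $u_+^k$ in $W^{m,\infty}$. For general activation functions, Wu and Long [18] described Kolmogorov widths in $L^2$ of the sphere through the eigenvalues of a kernel.

To our knowledge, the exponent of $n$-term approximation has not been determined for a general $\sigma$. We show that it depends only on the Sobolev index

$$s_\sigma:=\sup\{s:\sigma\in H^s_{\rm loc}(\mathbb R)\}.$$

Suppose that $m+\frac12<s_\sigma<\infty$ and that, as in the examples of [1], the singularities of $\sigma$ lie in a compact subset of $(-\bar b,\bar b)$. If the coefficients grow at most like $\exp(n^{o(1)})$, then the supremum of the exponents attainable in $W^{m,r}(\Omega)$ for all $h\in L^q(P)$ is

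$$\frac12+\frac{s_\sigma-m}{d}\qquad\text{for all }1\le q,r\le\infty. \tag{3}$$

For these perceptrons the bounds of [1] can therefore be improved in three ways. The factor $n^{-1/2}$ is present for every $r$. The dimension $d+1$ becomes $d$ without any homogeneity. Only the $L^2$ smoothness of $\sigma$ counts, even for the uniform error. Under the stated growth condition, none of these activation functions admits a larger exponent.

Section 2 contains the upper bound and Section 3 the converse theorems. In Section 4 we derive (3) and show by an example that the growth condition is needed.

## 2. ERROR BOUNDS

After rescaling $x$ and $A$ we may assume that $|x|\le\frac12$ on $\Omega$. Constants $c,C>0$ may depend on $\sigma,\Omega,P$ and the smoothness indices. We write $\Pi_k$ for the polynomials of degree at most $k$ on $\mathbb R^d$, and $\hat g(\omega)=\int g(u)e^{-i\omega u}du$.

Let $\mathcal N^s=B^s_{2,\infty}(\mathbb R)$ be the Nikol'skii space of all $g\in L^2(\mathbb R)$ with

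$$\int_{|\omega|\ge R}|\hat g(\omega)|^2\,d\omega=\mathcal O(R^{-2s}),\qquad R\to\infty .$$

Thus $H^s\subset\mathcal N^s\subset H^{s-\varepsilon}$. For an open interval $I$, we write $\sigma\in\mathcal N^s_{\rm loc}(I)$ if $\chi\sigma\in\mathcal N^s$ for all $\chi\in C_c^\infty(I)$. If $s>\frac12$, functions in $\mathcal N^{m+s}_{\rm loc}(\mathbb R)$ have a locally Hölder continuous $m$th derivative.

Suppose that $g\in L^2(\mathbb R^k)$ has its spectrum in $\{|\xi|\le R\}$, $R\ge1$. Its directional derivatives of order $l$ are then bounded by $CR^{l+k/2}\|g\|_2$, with $C$ independent of $l$. Taylor's formula gives the following fact.

**(T)** *On a fixed bounded set, the Taylor polynomial of degree $\lceil C_0R\rceil$ approximates $g$ and a fixed number of its derivatives within $Ce^{-R}\|g\|_2$. The constants are independent of $g$ and $R$.*

We also need two results from discrepancy theory.

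**PROPOSITION 2.1.** (a) *Let $v_1,v_2,\ldots\in\mathbb R^k$ and $\lambda_i\ge0$ with $\sum_i e^{-\lambda_i^2/16}\le k/16$. Then there is $z\in[-1,1]^k$ with at least $k/2$ coordinates equal to $\pm1$ and $|\langle z,v_i\rangle|\le\lambda_i|v_i|$ for all $i$.*

(b) *Let $\mu$ be a probability measure and $0<\varepsilon\le1$. A family of measurable sets of VC dimension at most $d$, any two of which satisfy $\mu(S\triangle S')\ge\varepsilon$, has at most $(C/\varepsilon)^d$ members, where $C$ is absolute.*

*Proof.* Part (a) is the partial coloring theorem of Lovett and Meka [7]. It is stated there for finitely many vectors and coordinates arbitrarily close to $\pm1$, and our form follows by compactness. Part (b) is due to Haussler [4]. ∎

The next lemma says that $L^2$ smoothness controls polynomial approximation in quadratic variation. It is a quantitative form of an embedding of Peetre [13]. Let $J$ be a compact interval containing $a^Tx+b$ for all $(a,b)\in P$ and $x\in\Omega$.

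**LEMMA 2.1.** *Let $\sigma\in\mathcal N^{m+s}_{\rm loc}(\mathbb R)$, $s>\frac12$, and $R\ge1$. There are a polynomial $p$ of degree at most $\lceil C_0R\rceil$ and a positive function $w$ with $\int_Jw\le CR^{1-2s}$ such that $\eta:=\sigma-p$ satisfies*

$$|\eta^{(l)}(u)-\eta^{(l)}(v)|^2\le\int_u^v w,\qquad u<v\text{ in }J,\quad 0\le l\le m. \tag{4}$$

*Proof.* Choose $g\in\mathcal N^{m+s}$ equal to $\sigma$ near $J$, and put $R_j=2^jR$. Write $g=\sum_{j\ge0}g_j$, where $g_0$ contains the frequencies $|\omega|<R$ and $g_j$ those with $R_{j-1}\le|\omega|<R_j$. For $j\ge1$ and $y=g_j^{(l)}$ we have

$$\|y\|_2\le CR_j^{-s},\qquad \|y'\|_2\le CR_j^{1-s},\qquad\|y\|_\infty\le CR_j^{1/2-s}.$$

In particular, the series converges in $C^m$. All real numbers $\alpha,\beta$ satisfy $|\alpha-\beta|^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|$. Since $(y|y|)'=2|y|y'$, it follows that

$$|y(u)-y(v)|^2\le4\int_u^v|yy'|,\qquad\text{and}\qquad\int_{\mathbb R}|yy'|\le CR_j^{1-2s}.$$

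Let $p$ be the polynomial that (T) gives for $g_0$ and its first $m+1$ derivatives. The Cauchy–Schwarz inequality with the summable weights $2^{-j(s-1/2)}$ yields (4) for

$$w=C\Big(e^{-2R}+\sum_{l=0}^m\sum_{j\ge1}2^{j(s-1/2)}\,|g_j^{(l)}g_j^{(l+1)}|\Big).$$

Finally, $\int_Jw\le Ce^{-2R}+CR^{1-2s}\sum_j2^{-j(s-1/2)}\le CR^{1-2s}$. ∎

We use this to remove a fixed fraction of the units of a network.

**LEMMA 2.2.** *Let $\sigma$ be as in Lemma 2.1 and let $N$ be sufficiently large. For every $g\in X_N(1)$ there is $\tilde g\in X_{\lfloor7N/8\rfloor}(1)$ with*

$$\|g-\tilde g\|_{W^{m,\infty}(\Omega)}\le CN^{-\frac12-\frac sd}.$$

*Proof.* Write $g=\sum_jc_j\,\sigma\circ\ell_j$ with $\ell_j(x)=a_j^Tx+b_j$. After renumbering, $|c_j|\le2/N$ for $j\le k:=\lceil N/2\rceil$. Apply Lemma 2.1 with $R=cN^{1/d}$, where $c$ is so small that $1+\dim\Pi_{\lceil C_0R\rceil}\le k/32$ for large $N$. For $x\in\Omega$ and each of the $m_d:=\binom{m+d}{d}$ multiindices $|\alpha|\le m$, put

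$$v_\alpha(x):=\big(c_j\,a_j^\alpha\,\eta^{(|\alpha|)}(\ell_j(x))\big)_{j\le k}\in\mathbb R^k .$$

Let $\mu$ be the probability measure on $\{1,\dots,k\}\times J$ that is proportional to the product of counting measure and $w(u)\,du$. Define $S_x:=\{(j,u):\ell_j(x)>u\}$. By (4),

$$|v_\alpha(x)-v_\alpha(y)|^2\le CN^{-1}R^{1-2s}\,\mu(S_x\triangle S_y). \tag{5}$$

The family $\{S_x\}$ has VC dimension at most $d$. Indeed, for any $d+1$ points $(j_i,u_i)$, some nontrivial combination $\sum_i\kappa_i(\ell_{j_i}(x)-u_i)$ is constant in $x$. Changing all signs if necessary, either this constant is negative, or it is zero and some $\kappa_i$ is positive. In both cases no $S_x$ contains exactly the points with $\kappa_i>0$.

Taking maximal separated subfamilies in Proposition 2.1(b), we obtain for $i\ge0$ sets $\Omega_i\subset\Omega$ and maps $\pi_i:\Omega\to\Omega_i$ with

$$\#\Omega_i\le\frac{2^{id}k}{64\,m_d},\qquad\mu(S_x\triangle S_{\pi_ix})\le C\,2^{-i}N^{-1/d}. \tag{6}$$

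Put $\lambda_i=4\sqrt{(d+1)i}$. We impose on $z\in[-1,1]^k$ the conditions

$$\sum_{j\le k}z_j|c_j|=0,\qquad\sum_{j\le k}z_jc_j\,p\circ\ell_j=0, \tag{7}$$

and, for all $|\alpha|\le m$,

$$\begin{aligned}\langle z,v_\alpha(x)\rangle&=0,&&x\in\Omega_0,\\ |\langle z,v_\alpha(x)-v_\alpha(\pi_{i-1}x)\rangle|&\le\lambda_i\,|v_\alpha(x)-v_\alpha(\pi_{i-1}x)|,\quad&&x\in\Omega_i,\ i\ge1.\end{aligned}\tag{8}$$

Condition (7) consists of at most $k/32$ linear equations. The sum in Proposition 2.1(a) is therefore at most

$$\frac k{32}+\frac k{64}\sum_{i\ge0}2^{id}e^{-(d+1)i}\le\frac k{16}.$$

Hence (7) and (8) have a solution with at least $k/2$ coordinates $\pm1$. Replacing $z$ by $-z$ if necessary, at least $k/4\ge N/8$ of them equal $-1$. By the first equation in (7),

$$\tilde g:=g+\sum_{j\le k}z_jc_j\,\sigma\circ\ell_j\in X_{\lfloor7N/8\rfloor}(1).$$

By the second, $\partial^\alpha(\tilde g-g)(x)=\langle z,v_\alpha(x)\rangle$.

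For $x\in\Omega_l$ we telescope along $x,\ \pi_{l-1}x,\ \pi_{l-2}\pi_{l-1}x,\dots$ down to $\Omega_0$. Then (5), (6) and (8) give

$$|\langle z,v_\alpha(x)\rangle|\le CN^{-\frac12}R^{\frac12-s}N^{-\frac1{2d}}\sum_{i\ge1}\lambda_i2^{-i/2}\le CN^{-\frac12-\frac sd}.$$

This extends to all $x\in\Omega$, since $v_\alpha(\pi_lx)\to v_\alpha(x)$ by (5) and (6). ∎

**THEOREM 2.1.** *Let $m\in\mathbb N_0$, $s>\frac12$ and $\sigma\in\mathcal N^{m+s}_{\rm loc}(\mathbb R)$. For every $h\in L^1(P)$ and $n\in\mathbb N$ there is $f_n\in X_n(\|h\|_{L^1(P)})$ with*

$$\|K_\sigma h-f_n\|_{W^{m,\infty}(\Omega)}\le C\,\|h\|_{L^1(P)}\,n^{-\frac12-\frac sd}.$$

*Proof.* Let $\|h\|_{L^1}=1$ and $\gamma=\frac12+\frac sd$. We may assume that $n$ is large, since otherwise $f_n=0$ will do. The hidden unit is a continuous function of $(a,b)$ with values in $W^{m,\infty}(\Omega)$. Hence $K_\sigma h$ is within $n^{-\gamma}$ of $X_N(1)$ for some $N$. Apply Lemma 2.2 until at most $n$ units remain. The successive widths at which it is applied exceed $n$ and have ratios at most $\frac78$. The errors thus add up to at most $Cn^{-\gamma}\sum_{i\ge0}(7/8)^{i\gamma}$. ∎

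*Remark 2.1.* Repeated partial coloring along nets for half-spaces is the method of [11], and the treatment of unequal coefficients follows [16]. Those proofs use that $u_+^k$ is a polynomial on either side of its knot. Here this structure is replaced by the global constraint (7) and the weight $w$, which records where $\sigma$ is rough. The theorem does not extend to $s=\frac12$, since $\mathcal N^{1/2}$ is not embedded in $L^\infty$.

## 3. LOWER BOUNDS

We first treat a real, continuous activation function $\psi$ with compact support in $(-\bar b,\bar b)$, and put

$$\beta_R:=\Big(\int_R^{2R}|\hat\psi(\omega)|^2d\omega\Big)^{1/2}.$$

Since $|\hat\psi|$ is even, $\beta_R=\mathcal O(R^{-s})$ with $s>0$ implies $\psi\in\mathcal N^s$. Fix $\delta>0$ with $\{|a|\le\delta\}\subset A$ and $\operatorname{supp}\psi+[-\delta,\delta]\subset B$. The following is a band-limited version of the usual reconstruction formula for ridge functions (cf. [2, 12]).

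**LEMMA 3.1.** *Let $\beta_R>0$ and let $F(x)=\int\Phi(\xi)e^{i\xi^Tx}d\xi$ be real, where $\Phi\in L^2(\mathbb R^d)$ vanishes for $|\xi|>\delta R$. Then $F=K_\psi h$ on $\Omega$ for*

$$h(a,b)=\beta_R^{-2}\operatorname{Re}\int_R^{2R}\overline{\hat\psi(\omega)}\,\omega^d\,\Phi(\omega a)\,e^{-i\omega b}\,d\omega,$$

*and $\|h\|_{L^2(P)}\le CR^{d/2}\beta_R^{-1}\|F\|_{L^2(\mathbb R^d)}$.*

*Proof.* The function $h$ vanishes unless $|a|\le\delta$. For such $a$ and for $x\in\Omega$,

$$\int_B\psi(a^Tx+b)e^{-i\omega b}\,db=\hat\psi(\omega)e^{i\omega a^Tx}.$$

Fubini's theorem and the substitution $\xi=\omega a$ give $K_\psi h=F$. Plancherel's theorem in $b$ and the same substitution give $\|h\|_2^2\le2\pi\beta_R^{-2}(2R)^d\|\Phi\|_2^2$. ∎

Let $\mathcal U$ be the unit ball of $L^\infty(P)$. For $k\in\mathbb N_0$, let $e_k(S)$ be the infimum of all $\varepsilon$ such that $2^k$ balls of radius $\varepsilon$ in $W^{m,1}(\Omega)$ cover $S$. The next estimate uses only one octave of $\hat\psi$, so it needs no regularity of the decay of $\hat\psi$.

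**PROPOSITION 3.1.** *Let $\psi\in C^m_c(-\bar b,\bar b)$. For every sufficiently large $R$ there is $N\ge cR^d$ with*

$$e_N(K_\psi\mathcal U)\ge c\,R^{m-d/2}\beta_R .$$

*Proof.* We may assume $\beta_R>0$. Let $\Phi_0\not\equiv0$ be real, even and smooth, with support in $\{\delta/2\le|\xi|\le\delta\}$. Then $\varphi(x)=\int\Phi_0(\xi)e^{i\xi^Tx}d\xi$ is a nonzero real Schwartz function. Hence there is a real $\zeta\in C_c^\infty(\mathbb R^d)$ with $\int\zeta\,\partial_1^m\varphi=1$.

Let $y_1,\dots,y_N$ be the points of $(\Lambda/R)\mathbb Z^d$ in a fixed closed cube in $\Omega$, and define

$$F_i(x)=\varphi(R(x-y_i)),\qquad(Vf)_j=R^{d-m}\int\zeta(R(x-y_j))\,\partial_1^mf(x)\,dx .$$

The matrix $\Gamma$ with columns $VF_i$ has the entries $\int\zeta(x)\,\partial_1^m\varphi(x+R(y_j-y_i))\,dx$. Its diagonal entries are 1. Fix $\Lambda$, independently of $R$, so large that the off-diagonal absolute row sums are at most $\frac12$ and the supports of the functions $\zeta(R(\cdot-y_j))$ are disjoint. For large $R$ these supports lie in $\Omega$, and

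$$cR^d\le N\le CR^d,\qquad|\det\Gamma|\ge2^{-N},\qquad\|Vf\|_{\ell^1}\le CR^{d-m}\|f\|_{W^{m,1}(\Omega)}. \tag{9}$$

By Lemma 3.1, $F_i=K_\psi h_i$ with $h_i(a,b)=\Psi_a(a^Ty_i+b)$, where

$$\Psi_a(u)=\beta_R^{-2}\operatorname{Re}\int_R^{2R}\overline{\hat\psi(\omega)}\,(\omega/R)^d\,\Phi_0(\omega a/R)\,e^{-i\omega u}\,d\omega .$$

We have $\|\Psi_a\|_2\le C/\beta_R$ and $\|\Psi_a'\|_2\le CR/\beta_R$. Moreover, $\Psi_a=0$ unless $\delta/4\le|a|\le\delta$.

For such $a$, arrange the points $y_i$ on $\mathcal O(R^{d-1})$ lines parallel to a coordinate axis in which $a$ has its largest component in modulus. Along each line, the numbers $a^Ty_i+b$ form an arithmetic progression $(u_l)$ with step $\varrho\ge c/R$. Integration over the intervals $[u_l,u_l+\varrho]$ gives

$$\sum_l\Psi_a(u_l)^2\le\varrho^{-1}\|\Psi_a\|_2^2+2\|\Psi_a\|_2\|\Psi_a'\|_2\le CR\,\beta_R^{-2}.$$

Therefore

$$\Theta:=\sup_{t\in P}\Big(\sum_ih_i(t)^2\Big)^{1/2}\le CR^{d/2}\beta_R^{-1}. \tag{10}$$

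For $t=(a,b)$ let $v(t)\in\mathbb R^N$ be the image of $x\mapsto\psi(a^Tx+b)$ under $V$. Then $Z:=VK_\psi\mathcal U=\{\int_Phv:h\in\mathcal U\}$ is a zonoid. Its volume is [15, Section 5.3]

$$|Z|=\frac{2^N}{N!}\int_{P^N}\big|\det(v_j(t_l))_{j,l}\big|\,dt_1\cdots dt_N .$$

Since $\Gamma_{ji}=\int_Pv_jh_i$, the integral form of the Cauchy–Binet formula gives

$$\det\Gamma=\frac1{N!}\int_{P^N}\det(v_j(t_l))_{j,l}\,\det(h_i(t_l))_{i,l}\,dt_1\cdots dt_N .$$

By Hadamard's inequality, the second determinant in the integrand has modulus at most $\Theta^N$. Together with (9), this shows that $|Z|\ge\Theta^{-N}$.

Suppose now that $2^N$ balls of radius $\varepsilon$ cover $K_\psi\mathcal U$. The unit ball of $\ell^1_N$ has volume $2^N/N!$, so (9) yields

$$|Z|\le\frac{(CR^{d-m}\varepsilon)^N}{N!}\le(CR^{-m}\varepsilon)^N .$$

Hence $\varepsilon\ge cR^m/\Theta$, and (10) completes the proof. ∎

To pass to a general $\sigma$, let $\psi=\chi\sigma$ with a real $\chi\in C_c^\infty(-\bar b,\bar b)$. We expand $\chi(a^Tx+b)=\sum_{\nu\in\mathbb N_0^d}T_\nu(x)\chi_\nu(a,b)$ in the tensor product Chebyshev polynomials on $[-1,1]^d$. Put $\langle\nu\rangle=1+\nu_1+\dots+\nu_d$. Then $|T_\nu|\le1$ and $\|T_\nu\|_{C^m}\le C\langle\nu\rangle^{2m}$. The $\chi_\nu$ are the cosine coefficients of the smooth periodic function $\vartheta\mapsto\chi(\sum_ia_i\cos\vartheta_i+b)$. Consequently,

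$$K_\psi h=\sum_\nu T_\nu\,K_\sigma(\chi_\nu h),\qquad\|\chi_\nu\|_{L^\infty(P)}\le C_\kappa\langle\nu\rangle^{-\kappa}\quad\text{for every }\kappa>0. \tag{11}$$

In the following theorem, $L_n=\log(n+1)$ corresponds to polynomially bounded coefficients. The step from rates to entropy is the one used in [10, 17].

**THEOREM 3.1.** *Let $\sigma\in C^m(\mathbb R)$ with $\sigma^{(m)}$ locally Hölder continuous, and let $s>0$. Let $L_n\ge\log(n+1)$ be nondecreasing with $L_{n+1}=\mathcal O(L_n)$. Suppose that for every $h\in L^\infty(P)$ there is $C_h$ such that*

$$\inf_{g\in X_n(\exp(C_hL_n))}\|K_\sigma h-g\|_{W^{m,1}(\Omega)}\le C_h\,(nL_n)^{-\frac12-\frac sd},\qquad n\in\mathbb N. \tag{12}$$

*Then $\sigma\in\mathcal N^{m+s}_{\rm loc}(-\bar b,\bar b)$.*

*Proof.* Put $\gamma=\frac12+\frac sd$. For $l\in\mathbb N$, the set of all $h$ satisfying (12) with $C_h=l$ is closed in $L^\infty(P)$. By Baire's theorem, one of these sets contains a ball.

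The hidden unit is a Hölder function of $(a,b)$ with values in $W^{m,1}(\Omega)$. Rounding all parameters shows that $X_n(M)$ is covered by $(CnM/\varepsilon)^{Cn}$ balls of radius $\varepsilon$ whenever $\varepsilon\le1\le M$. For large $n$, $M=e^{lL_n}$ and $\varepsilon=(nL_n)^{-\gamma}$, this number is at most $2^{CnL_n}$. Covering numbers are translation invariant, and consecutive values of $nL_n$ have bounded ratio. We conclude that

$$e_k(K_\sigma\mathcal U)\le C(k+1)^{-\gamma},\qquad k\ge0. \tag{13}$$

Let $\psi=\chi\sigma$ as above. Given $k\ge1$, put $k_\nu=\lfloor ck\langle\nu\rangle^{-d-1}\rfloor$, with $c$ so small that $\sum k_\nu\le k$. Cover the image of $\mathcal U$ under the $\nu$th term of (11) by $2^{k_\nu}$ balls, using a ball centered at zero if $k_\nu=0$. Adding the centers, we obtain for large $\kappa$

$$e_k(K_\psi\mathcal U)\le C\sum_\nu\langle\nu\rangle^{2m-\kappa}(k_\nu+1)^{-\gamma}\le Ck^{-\gamma}.$$

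Proposition 3.1 now gives $R^{m-d/2}\beta_R\le CR^{-d/2-s}$. Hence $\chi\sigma\in\mathcal N^{m+s}$. ∎

*Remark 3.1.* Suppose that the knots are independent of $h$, as in the proof of Theorem 2.2 in [1]. Then the rate $\mathcal O(n^{-1/2-s/d})$ for all $h\in L^\infty(P)$ already gives the conclusion, with no bound on the coefficients. Indeed, by the uniform boundedness principle the Kolmogorov widths of $K_\sigma\mathcal U$ are $\mathcal O(n^{-\gamma})$. By Carl's inequality [3] the entropy numbers then have the same order, which is (13).

We now turn to free knots with unrestricted coefficients. Let $\mathcal R_n$ be the set of sums of $n$ continuous ridge functions $g_j(\theta_j^Tx)$, with $\mathcal R_0=\{0\}$. Fix a ball $D_0\subset\Omega$, and let $E_n(f)$ be the distance from $f$ to $\mathcal R_n$ in $L^2(D_0)$. Maiorov [8] proved that the supremum of $E_n$ over the unit ball of $H^1(D_0)$ is of exact order $n^{-1/(d-1)}$.

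**THEOREM 3.2.** *Let $\sigma$ be continuous and $s>0$. If*

$$\inf_{g\in X_n}\|K_\sigma h-g\|_{L^2(\Omega)}=\mathcal O\big(n^{-\frac{s+d/2}{d-1}}\big)\qquad\text{for every }h\in L^2(P),$$

*then $\sigma\in\mathcal N^s_{\rm loc}(-\bar b,\bar b)$.*

*Proof.* Put $\gamma=(s+d/2)/(d-1)$. We have $X_n\subset\mathcal R_n$ and $E_{n+n'}(f+f')\le E_n(f)+E_{n'}(f')$. Baire's theorem therefore gives $E_n(K_\sigma h)\le C(n+1)^{-\gamma}\|h\|_2$ for all $h$ and all $n\ge0$.

We claim that $T_\nu$ times a ridge function lies in the closure of $\mathcal R_{\langle\nu\rangle^{2d}}$. In rotated coordinates $x=(x_1,x')$, this product is a sum of at most $\langle\nu\rangle^{d}$ terms $(x')^\alpha g_\alpha(x_1)$ with $|\alpha|<\langle\nu\rangle$. If $G^{(|\alpha|)}=g_\alpha$, such a term equals $\partial_y^\alpha G(x_1+y^Tx')|_{y=0}$. It is thus a uniform limit of difference quotients, each made of at most $\langle\nu\rangle^d$ ridge functions. This proves the claim.

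It follows that $E_{\langle\nu\rangle^{2d}n}(T_\nu f)\le E_n(f)$. Apply this to (11) with $n_\nu=\lfloor cn\langle\nu\rangle^{-3d-1}\rfloor$, where $c$ is so small that $\sum\langle\nu\rangle^{2d}n_\nu\le n$. For large $\kappa$ we get

$$E_n(K_\psi h)\le C\sum_\nu\langle\nu\rangle^{-\kappa}(n_\nu+1)^{-\gamma}\|h\|_2\le Cn^{-\gamma}\|h\|_2. \tag{14}$$

Let $n=\tau^{d-1}$ with $\tau\in\mathbb N$. By Maiorov's theorem and Sobolev extension, there is $f$ with $\|f\|_{H^1(\mathbb R^d)}\le1$ and $E_{2n}(f)\ge c_0/\tau$. Given a large $R$ with $\beta_R>0$, choose $\tau=\lfloor c_0\delta R/3\rfloor$. Split $f=f_0+F+f_\infty$ at the frequencies $|\xi|=c_1\tau$ and $|\xi|=\delta R$, where $c_1$ is a small constant. Then

$$\|F\|_2\le\frac1{c_1\tau},\qquad\|f_\infty\|_2\le\frac{c_0}{3\tau}.$$

The homogeneous polynomials of degree $\tau-1$ are spanned by at most $\tau^{d-1}$ powers of linear forms. By differentiation, powers of the same forms span the lower degrees. Hence $\Pi_{\tau-1}\subset\mathcal R_n$, and (T) gives $E_n(f_0)\le Ce^{-c_1\tau}\le c_0/(3\tau)$. Lemma 3.1 and (14) now imply

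$$\frac{c_0}{3\tau}\le E_n(F)\le C\,\tau^{-s-d/2}\,R^{d/2}\beta_R^{-1}\,\tau^{-1}.$$

Thus $\beta_R\le CR^{-s}$, and $\chi\sigma\in\mathcal N^s$. ∎

## 4. APPLICATIONS TO PARTICULAR PERCEPTRONS

Fix $m\in\mathbb N_0$ and $1\le q,r\le\infty$. Call $\gamma$ *attainable* if for every $h\in L^q(P)$ there are $f_n\in X_n(\exp(n^{o(1)}))$ with $\|K_\sigma h-f_n\|_{W^{m,r}(\Omega)}=\mathcal O(n^{-\gamma})$.

**COROLLARY 4.1.** *Let $\sigma$ be $C^\infty$ outside a compact subset of $(-\bar b,\bar b)$, and let $m+\frac12<s_\sigma<\infty$. Then the supremum of the attainable exponents is given by (3). Every smaller exponent is attained with bounded coefficients, and so is (3) itself if $\sigma\in\mathcal N^{s_\sigma}_{\rm loc}(\mathbb R)$.*

*Proof.* The positive statements follow from Theorem 2.1. Suppose that a larger $\gamma$ is attainable. Choose $s>s_\sigma-m$ and $\theta\in(0,1)$ with $(1+\theta)(\frac12+\frac sd)\le\gamma$. Then (12) holds with $L_n=n^\theta/\theta$. Theorem 3.1 gives $\sigma\in\mathcal N^{m+s}_{\rm loc}(\mathbb R)$, contrary to the definition of $s_\sigma$. ∎

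**EXAMPLE 4.1.** Let $\sigma(u)=u_+^\alpha$ with real $\alpha>m$. After a smooth cutoff that equals 1 near zero, its Fourier transform has exact order $|\omega|^{-\alpha-1}$. Hence $\sigma\in\mathcal N^{\alpha+1/2}_{\rm loc}\setminus H^{\alpha+1/2}_{\rm loc}$, and the best exponent is

$$\frac12+\frac{2(\alpha-m)+1}{2d}.$$

For integer $\alpha$ the upper bound is the one in [16]. For $\bar b>1$ and $m\le k$, the piecewise polynomial sigmoids of class $C^{k,1}$ in [1, Examples 3.1 and 3.2] have the same exponent with $\alpha=k+1$.

**EXAMPLE 4.2.** Let $\sigma$ be bounded, monotone and $\rho$-Hölder continuous. Then

$$\|\sigma(\cdot+y)-\sigma\|_2^2\le\|\sigma(\cdot+y)-\sigma\|_\infty\,\|\sigma(\cdot+y)-\sigma\|_1\le C|y|^{1+\rho}.$$

Thus $\sigma\in\mathcal N_{\rm loc}^{(1+\rho)/2}(\mathbb R)$, and the uniform error is $\mathcal O(n^{-1/2-(1+\rho)/(2d)})$ for all $h\in L^1(P)$.

For the Cantor function, with $\rho=\log2/\log3$ and $\bar b>1$, no larger exponent is attainable. To see this, take $y=2\cdot3^{-j}$. Each of the $2^j$ intervals of generation $j$ contributes at least $3^{-j}4^{-j}$ to the left-hand side above. The total is at least $c\,y^{1+\rho}$, so $s_\sigma=(1+\rho)/2$.

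We finally construct a sigmoidal function for which the rates in Theorems 3.1 and 3.2 are achieved. The idea of storing a list of polynomials in the activation function is due to Maiorov and Pinkus [9]. Here the list must fit into a bounded interval, and the coefficients needed to read it must be controlled. A related tradeoff between width and weight size for deep networks is proved in [5].

Let $D$ be the unit ball and $\|\cdot\|$ the norm of $L^2(D)$. Let $G_l$ be the Gegenbauer polynomial $C_l^{d/2}$, scaled so that $G_{l,\theta}(x):=G_l(\theta^Tx)$ has norm 1 for $|\theta|=1$. Put $d_l=\dim(\Pi_l\ominus\Pi_{l-1})$. By Petrushev [14], every $F\in\Pi_R$ satisfies

$$F=\sum_{l\le R}d_l\int_{S^{d-1}}\langle F,G_{l,\theta}\rangle\,G_{l,\theta}\,d\theta, \tag{15}$$

where $d\theta$ is the normalized surface measure. For $L\in\mathbb N$ define

$$\mathcal Q_L:=\Big\{\sum_{jL\le l<(j+1)L}k_lG_l\;:\;j\in\mathbb N_0,\ j\le e^L,\ k_l\in\mathbb Z,\ \sum|k_l|\le L\Big\}.$$

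This set has at most $(e^L+1)8^L$ elements.

**LEMMA 4.1.** *Let $R,L\in\mathbb N$, $R\le e^L$, $F\in\Pi_R$ and $0<\varepsilon\le1$. There is $\tilde F\in\Pi_R$ with $\|F-\tilde F\|\le\varepsilon\|F\|$ that is a sum of at most $C_\varepsilon(R^d/L+R^{d-1})$ terms $\alpha\,p(\theta^Tx)$, where $p\in\mathcal Q_L$, $|\theta|=1$ and $|\alpha|\le\|F\|$.*

*Proof.* We may assume $F\neq0$. By Carathéodory's theorem, there is a cubature formula on $S^{d-1}$ with $\mathcal O(R^{d-1})$ nodes $\theta_i$ and positive weights $w_i$ that is exact up to degree $2R$. Then (15) gives

$$F=\sum_{i,l}c_{il}G_{l,\theta_i},\qquad c_{il}=d_lw_i\langle F,G_{l,\theta_i}\rangle .$$

Taking the inner product with $F$ shows that $\sum c_{il}^2/(d_lw_i)=\|F\|^2$. Hence $M:=\sum|c_{il}|\le(\dim\Pi_R)^{1/2}\|F\|$.

Following Maurey, draw $k=\lceil\varepsilon^{-2}\dim\Pi_R\rceil$ of the functions $\operatorname{sgn}(c_{il})G_{l,\theta_i}$ independently, with probabilities $|c_{il}|/M$. Let $\tilde F$ be $M/k$ times their sum. The mean of $\|F-\tilde F\|^2$ is at most $M^2/k\le\varepsilon^2\|F\|^2$, and we fix a draw that satisfies this bound.

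Sort the $k$ functions by $i$ and $\lfloor l/L\rfloor$ into $\mathcal O(R^{d-1}(R/L+1))$ classes. Cut each class into groups of $L$ functions and at most one smaller group. Each group contributes one term of the required form, with $\alpha=M/k\le\|F\|$. The number of groups is at most $k/L$ plus the number of classes. ∎

**THEOREM 4.1.** *Let $s>\frac12$ and $\bar b>1$. There is a nondecreasing $\sigma\in\mathcal N^s_{\rm loc}(\mathbb R)\setminus H^s_{\rm loc}(-\bar b,\bar b)$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, such that*

$$\inf_{g\in X_n(e^{CL})}\|K_\sigma h-g\|_{L^2(\Omega)}\le C\,(nL)^{-\frac12-\frac sd}$$

*for all $\|h\|_{L^2(P)}\le1$ and all $n,L\in\mathbb N$ with $\log(n+1)\le L\le n^{1/(d-1)}$.*

*Proof.* Choose a nondecreasing $\sigma_0$ with the prescribed values outside $(-1,1)$. We require that it is a positive multiple of $(u+1)_+^{s-1/2}$ near $-1$, is $C^\infty$ away from $-1$, and is affine with positive slope on $[0,\frac12]$.

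List $\mathcal Q_1,\mathcal Q_2,\dots$ consecutively as $p_1,p_2,\dots$. Choose disjoint intervals $[u_i-\lambda_i,u_i+\lambda_i]\subset(0,\frac14)$, with $\lambda_i=c\,i^{-2}$ so small that $\{|a|\le\lambda_1\}\subset A$. Let $\chi\in C_c^\infty(-1,1)$ equal 1 on $[-\frac12,\frac12]$, let $\kappa=\lceil s\rceil$, and put

$$\sigma(u)=\sigma_0(u)+\sum_i\varepsilon_i\,(\chi p_i)\Big(\frac{u-u_i}{\lambda_i}\Big),\qquad\varepsilon_i=\frac{c\,\lambda_i^{\kappa+1}}{1+\|\chi p_i\|_{C^\kappa}} .$$

The series converges in $C^\kappa$ and is small there if $c$ is small. Hence $\sigma$ is nondecreasing, and by Example 4.1 it has the stated smoothness.

The norms $\|G_l\|_{C^\kappa[-1,1]}$ grow polynomially in $l$. Every element of $\mathcal Q_L$ therefore occurs as some $p_i$ with $\varepsilon_i^{-1}\le e^{CL}$. For $x\in\Omega$ and $|\theta|=1$,

$$p_i(\theta^Tx)=\varepsilon_i^{-1}\big[\sigma(\lambda_i\theta^Tx+u_i)-\sigma_0(\lambda_i\theta^Tx+u_i)\big]. \tag{16}$$

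The second term in brackets is affine with bounded coefficients. The affine functions on $\Omega$ are spanned by the $d+1$ fixed units $\sigma(\frac38)$ and $\sigma(cx_j+\frac38)$.

Next we approximate the target by polynomials. Put $t=s+d/2$. Choose $\psi\in\mathcal N^s$ equal to $\sigma$ on $J$, and consider $f=K_\psi h$ on $\mathbb R^d$. Let $\psi_R$ be the part of $\psi$ with frequencies $|\omega|<R$, and let $\tilde h(a,\omega)=\int_Bh(a,b)e^{i\omega b}db$. Then

$$K_{\psi-\psi_R}h(x)=\frac1{2\pi}\int_{|\omega|\ge R}\hat\psi(\omega)\int_A\tilde h(a,\omega)e^{i\omega a^Tx}\,da\,d\omega .$$

The inner integral has $L^2(\mathbb R^d)$ norm $C|\omega|^{-d/2}\|\tilde h(\cdot,\omega)\|_2$. The inequalities of Minkowski and Cauchy–Schwarz give

$$\|K_{\psi-\psi_R}h\|_{L^2(\mathbb R^d)}\le CR^{-d/2}\|\psi-\psi_R\|_2\,\|h\|_2\le CR^{-t}. \tag{17}$$

Applying (T) to $\psi_R$, we see that the projections $F_j$ of $f$ onto $\Pi_{2^j}$ in $L^2(D)$ satisfy $\|f-F_j\|\le C2^{-jt}$.

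We may assume that $n$ is large. Let $R=2^{j_0}$ be the largest power of two not exceeding $c(nL)^{1/d}$. Then $R\le cn^{1/(d-1)}\le e^L$. Put $F_{-1}=Y_{-1}=0$. For $0\le j\le j_0$, obtain $Y_j$ by adding to $Y_{j-1}$ the approximation of $F_j-Y_{j-1}\in\Pi_{2^j}$ given by Lemma 4.1 with $\varepsilon=2^{-t-1}$. Then

$$\|F_j-Y_j\|\le2^{-t-1}\big(\|F_j-F_{j-1}\|+\|F_{j-1}-Y_{j-1}\|\big).$$

By induction $\|F_j-Y_j\|\le C2^{-jt}$, and so $\|f-Y_{j_0}\|\le C(nL)^{-t/d}$.

If $c$ is small, $Y_{j_0}$ consists of at most $C(R^d/L+R^{d-1})\le n/2$ terms $\alpha\,p(\theta^Tx)$ with $p\in\mathcal Q_L$ and $|\alpha|\le C$. By (16) and $n\le e^L$, it coincides on $\Omega$ with an element of $X_n(e^{CL})$. ∎

*Remark 4.1.* For $L=\lceil\log(n+1)\rceil$, this $\sigma$ satisfies the hypothesis of Theorem 3.1 with $m=0$ and polynomially bounded coefficients. For $L=\lfloor n^{1/(d-1)}\rfloor$, it satisfies the hypothesis of Theorem 3.2. Neither conclusion can therefore be strengthened, even to $\sigma\in H^s_{\rm loc}$. The choice $L=\lfloor n^\theta\rfloor$, $0<\theta\le1/(d-1)$, shows that Corollary 4.1 fails if coefficients of size $\exp(Cn^\theta)$ are admitted.

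Estimate (17) also limits the sufficient condition for (2) in [1, Proposition 3.1]. The function $K_{\psi_{2R}-\psi_R}h$ has its spectrum in a ball of radius $CR$, and $K_{\psi_1}h$ is smooth. For the ramp function used there, $s=\frac32$, so $h\in L^2(P)$ forces $f\in H^t_{\rm loc}(\Omega)$ for all $t<(d+3)/2$. This agrees with the description of the range for $u_+$ in [6]. Now let $0\ne\zeta\in C_c^\infty(\Omega)$ and

$$f(x)=\zeta(x)\sum_{j\ge1}2^{-11j/4}\cos(2^jx_1).$$

This function satisfies the hypotheses of that proposition for $p=2$, but it is not in $H^{11/4}$. The case $p=2$ of the proposition thus fails for $d\ge3$. The substitution $z=a\varepsilon_n$ in its proof requires the factor $\varepsilon_n^{-d}$ in place of $\varepsilon_n^{-1}$. The error bounds in [1, Section 2] are not affected.

Our results determine exponents. For a given $\sigma$, they do not decide which logarithmic factor between Theorems 2.1 and 3.1 occurs, and they give no upper bound when $s_\sigma\le m+\frac12$.
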